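# Minimax estimation of the optimal ROC curve of several biomarkers under likelihood ratio ordering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal receiver operating characteristic (ROC) curve of a panel of $d$ biomarkers describes the best accuracy that any diagnostic rule based on the panel can reach. We determine how well it can be estimated when the probability of disease is nondecreasing in each biomarker. The dimension $d$ is fixed, and the two densities lie between known positive constants on the unit cube. No smoothness or index structure is assumed. With $n$ the smaller sample size, the minimax rate is
$$
n^{-1/2}\quad\text{for } d\le 2,\qquad \{n(\log n)^{d-1}\}^{-1/d}\quad\text{for } d\ge 3 .
$$
The rate is the same for the whole curve in the uniform norm, the area under it, and the Youden index. The nonparametric maximum likelihood estimator misses this rate for every $d\ge2$. For $d\ge 3$, the optimal Youden index can be estimated at a faster minimax rate than any learned rule can approach it.

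**Keywords:** Area under the ROC curve, Likelihood ratio ordering, Minimax rate, Multivariate isotonic regression, Polynomial approximation, Youden index.

## 1 Introduction

The ROC curve is the standard description of how well a diagnostic test separates diseased from healthy individuals. Let $f_0$ and $f_1$ be the densities of a biomarker in the healthy and diseased populations. Hu, Yuan, Yu and Li (2022) express the belief that larger values are worse by requiring the probability of disease to increase with the biomarker. This is the likelihood ratio ordering: $f_1/f_0$ is nondecreasing. They construct consistent estimators of the ROC curve, the area under the curve (AUC) and the Youden index. Their data example records four biomarkers, of which they analyse the best one. This raises the question of what their assumption can tell us about the whole panel.

Let $f_0$ and $f_1$ now be densities on $[0,1]^d$, with probability measures $F_0$ and $F_1$, and suppose that $f_1/f_0$ is nondecreasing in each coordinate. By the Neyman–Pearson lemma, the best rules threshold $f_1/f_0$ (McIntosh and Pepe, 2002). Their accuracy is described by
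$$
ROC(s)=\max\Big\{\int\phi\,dF_1:\ 0\le\phi\le1,\ \int\phi\,dF_0\le s\Big\},
$$
$$
AUC=\int_0^1ROC(s)\,ds,\qquad J=\max_A\{F_1(A)-F_0(A)\}.
$$
For $d=1$ these are the usual ROC curve, AUC and Youden index. Some structural assumption is needed to estimate such quantities at any rate (Antos, Devroye and Györfi, 1999).

Three lines of work bear on the problem. The first uses the ordering directly. For one biomarker, see Dykstra, Kochar and Robertson (1995), Yu, Li and Qin (2017), and Westling, Downes and Small (2023). For several, Baker (2000) fits ordered rules to discretized markers, and Zheng, Li and Yu (2026) assume a density ratio that is monotone in a linear combination.

The second line is multivariate isotonic regression. For $d\ge2$, the regression function can be estimated with squared error $n^{-1/d}$ up to logarithmic factors (Han, Wang, Chatterjee and Samworth, 2019; Deng and Zhang, 2020). These results do not give optimal rates for functionals.

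The third line estimates nonsmooth functionals by polynomial approximation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). This is the closest work, because $J$ is half the $L_1$ distance between $f_0$ and $f_1$. Sharp rates are known on finite alphabets (Jiao, Han and Weissman, 2018) and for smoothness classes in white noise (Han, Jiao and Mukherjee, 2020). In both, the optimal rate is essentially the plug-in rate with $n$ replaced by $n\log n$. We know of no corresponding result under a multivariate order constraint.

In this paper we show that, for fixed $d$ and densities between $1/B$ and $B$, the minimax rate for all three quantities is
$$
r_n=\begin{cases}n^{-1/2},&d\le2,\\ \{n(\log n)^{d-1}\}^{-1/d},&d\ge3.\end{cases}\tag{1}
$$
A second biomarker therefore costs nothing in rate, not even a logarithm, while a third rules out uniform root-$n$ estimation. For $d\ge3$ the effective sample size is $n(\log n)^{d-1}$ rather than $n\log n$.

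Section 2 constructs the estimators and states their properties. Section 3 compares them with plug-in methods, and Section 4 concludes. The conditions are listed in the Appendix, and all proofs are in the supplementary material.

## 2 Main results

### 2.1 A multiscale approach

We observe independent random samples of sizes $n_0$ and $n_1$ from $F_0$ and $F_1$, and put $n=\min(n_0,n_1)$. Positive constants $c$ and $C$ may change from line to line. They depend only on $d$ and $B$, as does the meaning of "large $n$". The volume of a set $A$ is $|A|$.

Let
$$
G=F_0+F_1,\qquad \theta(x)=\frac{f_1(x)}{f_0(x)+f_1(x)},\qquad \nu_t=(1-t)F_1-tF_0 .
$$
Then $\theta$ is coordinatewise nondecreasing, with values in $[\delta,1-\delta]$ for $\delta=1/(1+B^2)$. We first estimate
$$
H(t)=\int(\theta-t)_+\,dG=\max_A\nu_t(A),
$$
where the maximum is attained at $A_t=\{\theta>t\}$. It suffices to do so on the grid $\mathcal T$ of multiples of $1/(2\lceil\sqrt n\rceil)$ in $[0,1]$. All estimates of $H$ are truncated to $[0,1]$.

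Put $N=n/28$. From each sample take 14 disjoint subsamples whose sizes are independent Poisson variables with mean $N$. If the data run out, set $\hat H=0$ and take all estimated regions to be empty. This has probability at most $Ce^{-cn}$ and is ignored below.

We thus have 14 independent *batches*. Each consists of two independent Poisson processes, with intensities $NF_0$ and $NF_1$. For $g=0,1$, let $\tilde F_g(A)$ and $\hat F_g(A)$ be the counts in $A$ from a pilot batch and a second batch, divided by $N$. Define $\tilde G$, $\hat G$ and $\hat\nu_t$ accordingly, and write
$$
\theta(A)=F_1(A)/G(A),\qquad \tilde\theta(A)=\tilde F_1(A)/\tilde G(A),\qquad 0/0=0 .
$$

A *cube of level $j$* is a half-open dyadic cube of side $2^{-j}$. Its diagonal neighbours are $Q^\pm=Q\pm2^{-j}(1,\dots,1)$. A *chain* is a maximal sequence $Q,Q^+,(Q^+)^+,\dots$ within the unit cube. There are at most $d2^{j(d-1)}$ chains of level $j$. Every point of a cube is coordinatewise below every point of the later cubes in its chain.

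**One biomarker.** Take $\hat H(t)=\max_x\hat\nu_t((x,1])$.

**Two biomarkers.** We locate the boundary of $A_t$ on each diagonal line, at a resolution chosen separately for that line. Let $\epsilon=n^{-1/2}$, and let $h_*=2^{-j_*}$ satisfy $\epsilon\le h_*<2\epsilon$. Fix $y\in\mathcal Y=\{0,h_*,\dots,1-h_*\}$. For $0\le j\le j_*$, put $h=2^{-j}$, $\sigma_j=\epsilon/h$ and $y_j=h\lfloor y/h\rfloor$. The level-$j$ chain attached to $y$ is
$$
Q_i=[ih,(i+1)h)\times[ih+y_j,(i+1)h+y_j),\qquad 0\le i<I=(1-y_j)/h .
$$
On it compute the isotonic fit
$$
v_i=\max_{0\le i'\le i}\ \min_{i\le i''<I}\ \tilde\theta(Q_{i'}\cup\dots\cup Q_{i''})-t,\tag{2}
$$
with $v_i=-\infty$ for $i<0$ and $v_i=+\infty$ for $i\ge I$. The sequence $v_i$ is nondecreasing. Let
$$
i_0=\min\{i:v_i>0\},\qquad Z_j=\{i:|v_i|\le\sigma_j\}.
$$

Let $\hat j$ be the first level at which $Z_j$ has at least seven elements. At that level, let $\hat\imath$ be the integer nearest to $i_0$ such that $\hat\imath-3,\dots,\hat\imath+3$ all belong to $Z_j$. If no level qualifies, take $\hat j=j_*$ and $\hat\imath=i_0$. Put $\hat z=\hat\imath\,2^{-\hat j}$.

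From the level-$j_*$ chain attached to $y$, select the squares with $ih_*\ge\hat z$. Do this for every $y$, and treat the chains below the main diagonal by exchanging the coordinates. Let $\hat A_t$ be the union of the selected squares, and set
$$
\hat H(t)=\hat\nu_t(\hat A_t).
$$

**Three or more biomarkers.** Here evaluating an estimated region is not accurate enough, as Proposition 2 will show. Where the sign of $\theta-t$ is in doubt, we use the following polynomials.

**Proposition 1.** *There is an integer $C_1$, depending only on $B$, such that for every $k\ge1$ there are polynomials $p_k(x)$ and $P_k(a,b)$ with the following properties.*

*(a) The error $e_k(x)=p_k(x)-x_+$ satisfies $\sup_{[-1,1]}|e_k|+\int_{-1}^1|e_k'|\le C_1/k$.*

*(b) $P_k$ has total degree at most $C_1k$, the absolute values of its coefficients sum to at most $C_1^k$, and*
$$
\Big|P_k(a,b)-(1-b)\,p_k\Big(\frac a{1-b}\Big)\Big|\le e^{-k}\qquad\text{for } |a|\le1,\ \ 0\le b\le1-B^{-2}.
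$$

Let $j_0$ be the largest integer with $2^{j_0d}\le n/\log n$. Put
$$
\tau_j=C_0(2^{jd}\log n/n)^{1/2},
$$
where $C_0\ge2^{d/2}$ is a large constant, so that $\tau_{j_0}\ge1$. For a cube $Q$ of level $j$, define
$$
\underline\theta_Q=\max\{\tilde\theta(Q^-)-\tau_j,0\},\qquad \overline\theta_Q=\min\{\tilde\theta(Q^+)+\tau_j,1\}.
$$
If $Q^-$ lies outside the unit cube, set $\underline\theta_Q=0$. If $Q^+$ does, set $\overline\theta_Q=1$.

Starting from the unit cube, apply the first of these rules that fits:

- call $Q$ *positive* if $\underline\theta_Q\ge t$;
- call $Q$ *negative* if $\overline\theta_Q\le t$;
- call $Q$ *flat* if $t-4\tau_j\le\underline\theta_Q$ and $\overline\theta_Q\le t+4\tau_j$;
- otherwise split $Q$ into its $2^d$ children and examine them.

The procedure ends by level $j_0$. A positive cube contributes $\hat\nu_t(Q)$ to the estimate, and a negative cube contributes zero.

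For a flat cube $Q$ of level $j$, put $w=4\tau_j$ and let $\mathcal D_l$ be its subcubes of level $j+l$. For a subcube $R$, define
$$
a_R=\frac{\nu_t(R)}{2Bw|R|},\qquad b_R=1-\frac{G(R)}{2B|R|}.
$$
Assign each point of the second batch independently and uniformly to one of $C_1k$ groups. The groups are independent Poisson processes, and each gives unbiased estimates of $a_R$ and $b_R$ by counting. In each monomial of $P_k(a_R,b_R)$, estimate different factors from different groups. This gives an unbiased estimate $\hat P_k(R)$. Let
$$
\hat S_l(k)=2B\sum_{R\in\mathcal D_l}|R|\,\hat P_k(R),\qquad k_l=\Big\lceil\frac{c_0\log n}{l+1}\Big\rceil,\qquad L=\lceil\log_2\log n\rceil,
$$
where $c_0\in(0,1]$ is a small constant. The flat cube contributes
$$
\hat H_Q=w\Big[\hat S_0(k_0)+\sum_{l=1}^L\{\hat S_l(k_l)-\hat S_{l-1}(k_l)\}\Big].\tag{3}
$$

Add the contributions of all cubes. Repeat the construction with seven disjoint pairs of batches, and let $\hat H(t)$ be the median of the seven sums.

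**Remark 1.** Small subcubes contain few observations, so the degree in (3) must decrease with $l$. The ordering compensates for this. Along a chain, $\theta$ passes through each value at most once, so the bias of the $l$th difference is controlled by $2^{-l}$ times the total variation of $e_{k_l}$. The biases are then summable over $l$, which gives the exact logarithmic factor in (1).

**Remark 2.** Using a pilot sample to find the nonsmooth region, and unbiased polynomial estimates inside it, follows Cai and Low (2011) and Jiao et al. (2018). The telescoping in (3) is in the spirit of multilevel Monte Carlo (Giles, 2008). Chains and antichains are standard tools in isotonic regression (Han et al., 2019). Stopping at the first resolution at which the signal looks flat resembles the method of Cai, Chen and Zhu (2024) for minimizing a univariate convex function.

### 2.2 Estimators of the ROC curve, AUC and Youden index

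A test with false positive rate at most $s$ has sensitivity at most $\{H(t)+ts\}/(1-t)$ for every $t\in[0,1)$. The Neyman–Pearson test attains equality at its threshold, which can be taken in $[\delta,1-\delta]$. Hence
$$
ROC(s)=\min_{0\le t\le1-\delta}\frac{H(t)+ts}{1-t},\qquad J=2H(1/2).\tag{4}
$$
We therefore define
$$
\widehat{ROC}(s)=\min_{t\in\mathcal T,\ t\le1-\delta}\frac{\hat H(t)+ts}{1-t},\qquad \widehat{AUC}=\int_0^1\widehat{ROC}(s)\,ds,\qquad \hat J=2\hat H(1/2).\tag{5}
$$

### 2.3 Asymptotic properties

Let $\mathcal P_d(B)$ be the class of pairs $(f_0,f_1)$ that satisfy Conditions A2 and A3.

**Theorem 1.** *Suppose that Conditions A1–A3 hold. The constants $C_0$ and $c_0$ can be chosen, depending only on $d$ and $B$, so that for large $n$,*
$$
E\max_{t\in\mathcal T}|\hat H(t)-H(t)|\le Cr_n .
$$
*If $d=2$, then also $E\max_{t\in\mathcal T}\{H(t)-\nu_t(\hat A_t)\}\le Cn^{-1/2}$.*

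Our main result is that the estimators (5) are rate optimal.

**Theorem 2.** *Suppose that Condition A1 holds, and let $\mathrm{Loss}$ be any one of*
$$
\sup_{0\le s\le1}|\widehat{ROC}(s)-ROC(s)|,\qquad |\widehat{AUC}-AUC|,\qquad |\hat J-J| .
$$
*For large $n$:*

*(a) the estimators (5) satisfy $\sup_{\mathcal P_d(B)}E(\mathrm{Loss})\le Cr_n$;*

*(b) every estimator satisfies $\sup_{\mathcal P_d(B)}E(\mathrm{Loss})\ge cr_n$.*

Hu et al. (2022) discuss the choice of a transformation for the biomarker. The optimal rate can be reached without making such a choice.

**Corollary 1.** *Suppose that Conditions A1–A3 hold, but each biomarker is observed only after an unknown strictly increasing transformation, common to both samples. There are estimators, depending on the data only through the coordinatewise ranks, that satisfy the bound in Theorem 2(a).*

## 3 Comparison with plug-in methods

There are two obvious competitors. The first learns a diagnostic region $\hat A$ and evaluates it on validation data. Even with unlimited validation data, it reports $F_1(\hat A)-F_0(\hat A)$ in place of $J$.

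The second maximizes the empirical likelihood under the ordering, which amounts to isotonic regression of the disease indicators. Its Youden index is
$$
\hat J_{\rm ML}=\max_U\{\mathbb F_1(U)-\mathbb F_0(U)\},
$$
where $\mathbb F_0$ and $\mathbb F_1$ are the empirical measures and $U$ ranges over upper sets.

**Proposition 2.** *Suppose that Condition A1 holds, $d\ge2$ and $n$ is large.*

*(a) Every data-dependent region $\hat A$ satisfies*
$$
\sup_{\mathcal P_d(B)}E\big[J-\{F_1(\hat A)-F_0(\hat A)\}\big]\ge cn^{-1/d}.
$$

*(b) If $n_0=n_1$ and $f_0=f_1=1$, so that $J=0$, then $E\hat J_{\rm ML}\ge cn^{-1/d}$ for $d\ge3$, and $E\hat J_{\rm ML}\ge cn^{-1/2}(\log n)^{3/4}$ for $d=2$.*

The case $d=2$ of (b) restates a matching theorem of Shor (1986). Maximum likelihood is thus suboptimal for every $d\ge2$.

Learning a rule and validating it is rate optimal for $d=2$, where $\hat A_{1/2}$ attains the bound in (a). For $d\ge3$ it loses a factor of order at least $(\log n)^{(d-1)/d}$, however the rule is learned. Kong and Valiant (2018) found a separation of this kind for linear models.

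## 4 Conclusion

For densities bounded above and below, we have found the minimax rates for the optimal ROC curve, AUC and Youden index under likelihood ratio ordering, in every fixed dimension. The upper bound extends to any summary that is Lipschitz in the uniform norm, such as a partial AUC. For a panel of four biomarkers the rate is $n^{-1/4}(\log n)^{-3/4}$, so uniform root-$n$ inference requires further assumptions.

The results are theoretical. The estimators use the bound $B$, their constants have not been tuned, and we have not studied them numerically. We have also not obtained a limiting distribution for $d=2$, or the rates when the densities may vanish.

## Appendix: Regularity conditions

**A1.** The two samples are independent, each consists of independent and identically distributed observations, and $n=\min(n_0,n_1)$. The dimension $d\ge1$ and the constant $B>1$ are fixed and known.

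**A2.** The densities satisfy $1/B\le f_0(x),f_1(x)\le B$ on $[0,1]^d$ and vanish elsewhere.

**A3.** The ratio $f_1/f_0$ is nondecreasing in each coordinate on $[0,1]^d$.

---

# Supplementary material

We use one elementary inequality throughout. Since $\tilde\theta(A)\tilde F_0(A)=\{1-\tilde\theta(A)\}\tilde F_1(A)$, also when $A$ contains no observations,
$$
|\tilde\theta(A)-\theta(A)|=\frac{|\tilde\theta(A)F_0(A)-\{1-\tilde\theta(A)\}F_1(A)|}{G(A)}\le\frac{B}{2|A|}\sum_{g=0}^1|\tilde F_g(A)-F_g(A)|.\tag{S1}
$$
We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable.

## S1 Proof of Proposition 1

**Part (a).** Jackson's theorem in $L_1$ states that a $2\pi$-periodic function $\chi$ is within
$$
C\sup_{|h|\le1/k}\int_0^{2\pi}|\chi(\vartheta+h)-\chi(\vartheta)|\,d\vartheta
$$
of a trigonometric polynomial of degree less than $k$ (DeVore and Lorentz, 1993, Chapter 7). For $\chi(\vartheta)=1\{\cos\vartheta>0\}$ this bound is $C/k$. After symmetrization, the approximant is $q(\cos\vartheta)$ for an algebraic polynomial $q$ of degree less than $k$. Substituting $x=\cos\vartheta$ gives
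$$
\int_{-1}^1|q(x)-1\{x>0\}|\,dx\le C/k.
$$
Then $p_k(x)=\int_0^xq$ satisfies (a).

**Part (b).** Write $p_k(x)=\sum_{i\le k}\alpha_ix^i$. The $p_k$ are uniformly bounded on $[-1,1]$, so their Chebyshev coefficients are uniformly bounded. The absolute coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Hence $\sum_i|\alpha_i|\le C^k$. Now
$$
(1-b)\,p_k\{a/(1-b)\}=\sum_{i\le k}\alpha_ia^i(1-b)^{1-i}.
$$

Let $\beta=1-B^{-2}$ and $\beta'=(1+\beta)/2$. By Cauchy's estimate, the coefficient of $b^s$ in $(1-b)^{1-i}$ is at most $2(1-\beta')^{-k}\beta'^{-s}$ in absolute value. Define $P_k$ by keeping the terms with $s\le C'k$. The error is at most $C^k(\beta/\beta')^{C'k}$, which is at most $e^{-k}$ if $C'$ is large enough. With $C'$ fixed, the bounds on the degree and the coefficients hold for a large enough $C_1$. ∎

## S2 Proof of Theorem 1 for $d\ge3$

Fix $t$ and one pair of batches, and let $\hat H^{(1)}(t)$ be the resulting sum. The proof has four steps: we count the flat cubes, bound the bias, bound the variance, and pass to the maximum over $t$.

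**Step 1: the partition.** Let $\mathcal E$ be the event that $|\tilde\theta(Q)-\theta(Q)|\le\tau_j$ for every cube $Q$ of every level $j\le j_0$. A Poisson variable with mean $\mu$ deviates from $\mu$ by more than $x$ with probability at most $2\exp[-x^2/\{2(\mu+x)\}]$. Each of these cubes has $n|Q|\ge\log n$. By (S1), it therefore violates the inequality with probability at most $4n^{-cC_0}$. There are at most $2n$ cubes, so we can fix $C_0$ such that $P(\mathcal E^c)\le1/n$.

Until Step 4, condition on a pilot batch for which $\mathcal E$ holds. By monotonicity, $\underline\theta_Q\le\theta\le\overline\theta_Q$ on $Q$. Hence $\theta\ge t$ on positive cubes, $\theta\le t$ on negative cubes, and $|\theta-t|\le4\tau_j$ on flat cubes of level $j$.

A split cube of level $j$ that is not at an end of its chain satisfies
$$
\theta(Q^-)<t+2\tau_j<\theta(Q^+)\qquad\text{or}\qquad\theta(Q^-)<t-2\tau_j<\theta(Q^+).
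$$
The averages $\theta(Q)$ are nondecreasing along a chain, so each alternative holds for at most two of its cubes. Thus at most six cubes per chain are split. Every flat cube other than the unit cube has a split parent. Therefore
$$
\#\{\text{flat cubes of level }j\}\le C2^{j(d-1)}.\tag{S2}
$$

**Step 2: the bias.** Positive and negative cubes contribute no bias. Fix a flat cube $Q$. Put $v(x)=\{\theta(x)-t\}/w$ on $Q$, and $v(R)=\{\theta(R)-t\}/w$ for its subcubes. All these values lie in $[-1,1]$. For an absolutely continuous function $\phi$ on $[-1,1]$, define
$$
S_l(\phi)=\sum_{R\in\mathcal D_l}G(R)\,\phi\{v(R)\},\qquad S_\infty(\phi)=\int_Q\phi(v)\,dG .
$$
We claim that
$$
|S_l(\phi)-S_\infty(\phi)|\le2Bd\,|Q|\,2^{-l}\int_{-1}^1|\phi'|.\tag{S3}
$$
Indeed, for $x\in R$, both $v(x)$ and $v(R)$ lie in $V_R=[\inf_Rv,\sup_Rv]$. So $R$ contributes at most $2B|Q|2^{-ld}\int_{V_R}|\phi'|$ to the difference. Along a chain the intervals $V_R$ have disjoint interiors, and $\mathcal D_l$ is covered by at most $d2^{l(d-1)}$ chains. This proves (S3).

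Let $\psi(x)=x_+$. The quantity to be estimated on $Q$ is $wS_\infty(\psi)$. Put
$$
\bar S=S_0(p_{k_0})+\sum_{l=1}^L\{S_l(p_{k_l})-S_{l-1}(p_{k_l})\}.
$$
Substituting $p_k=\psi+e_k$ and telescoping the terms in $\psi$ gives
$$
\bar S-S_\infty(\psi)=\{S_L(\psi)-S_\infty(\psi)\}+S_0(e_{k_0})+\sum_{l=1}^L\{S_l(e_{k_l})-S_{l-1}(e_{k_l})\}.
$$
By (S3) and Proposition 1(a),
$$
|\bar S-S_\infty(\psi)|\le C|Q|\Big(2^{-L}+\sum_{l=0}^L\frac{2^{-l}}{k_l}\Big)\le\frac{C|Q|}{c_0\log n}.
$$

Next, $|a_R|\le1$, $0\le b_R\le1-B^{-2}$, and
$$
G(R)\,p_k\{v(R)\}=2B|R|(1-b_R)\,p_k\{a_R/(1-b_R)\}.
$$
Proposition 1(b) therefore gives $|E\hat H_Q-w\bar S|\le Cw|Q|Le^{-k_L}$. For large $n$ this is at most $w|Q|/\log n$.

The constant $c_0$ is fixed in Step 3 in terms of $d$ and $B$. Summing over the flat cubes and using (S2),
$$
|E\hat H^{(1)}(t)-H(t)|\le\frac C{\log n}\sum_{j\le j_0}2^{-j}\tau_j\le\frac{C2^{-j_0}}{\log n}\le Cr_n.\tag{S4}
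$$
The second inequality holds because $\tau_{j_0}\le C_0$ and $2^{-j}\tau_j$ is proportional to $2^{j(d/2-1)}$, which grows geometrically when $d\ge3$.

**Step 3: the variance.** Consider a term $\hat P_{k_l}(R)$ in (3), so that $|R|\ge2^{-ld}|Q|$. The estimates of $a_R$ and $b_R$ from one group have variances at most $Ck_l/(nw^2|R|)$ and $Ck_l/(n|R|)$. Both $nw^2|Q|$ and $n|Q|$ are at least $\log n$, and $k_l\le1+\log n$. Each estimate therefore has second moment at most $C2^{ld}$.

Independence of the groups and Proposition 1(b) give
$$
\|\hat P_{k_l}(R)\|_2\le C_1^{k_l}(C2^{ld})^{C_1k_l/2}\le\exp\{C_2(l+1)k_l\},
$$
where $C_2\ge1$ does not depend on $c_0$. Choose $c_0=1/(60C_2)$. For large $n$,
$$
(l+1)k_l\le c_0\log n+L+1\le2c_0\log n,
$$
so $\|\hat P_{k_l}(R)\|_2\le n^{1/30}$. By the triangle inequality, $\|\hat H_Q\|_2\le Cw|Q|Ln^{1/30}$.

Disjoint cubes give independent contributions, and the positive cubes have total variance at most $C/n$. By (S2),
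$$
\operatorname{var}\hat H^{(1)}(t)\le\frac Cn+CL^2n^{1/15}\sum_{j\le j_0}2^{j(d-1)}\tau_j^2\,2^{-2jd}\le Cn^{-14/15}(\log n)^2.\tag{S5}
$$

**Step 4: uniformity.** We have $r_n^{-2}\le n^{2/3}(\log n)^2$. Chebyshev's inequality, (S4), (S5) and $P(\mathcal E^c)\le1/n$ give the unconditional bound
$$
P\{|\hat H^{(1)}(t)-H(t)|>Cr_n\}\le Cn^{-1/4}.
$$
The median errs by more than $Cr_n$ only if at least four of the seven independent copies do. This has probability at most $C/n$. Since $\mathcal T$ has $O(n^{1/2})$ points and the error is at most one,
$$
E\max_{t\in\mathcal T}|\hat H(t)-H(t)|\le Cr_n+Cn^{-1/2}\le Cr_n .\qquad∎
$$

## S3 Proof of Theorem 1 for $d\le2$

Along a nonrandom nested family of sets, $\hat F_g(A)-F_g(A)$ is a martingale. For any such family, Doob's inequality gives
$$
E\sup_A|\hat F_g(A)-F_g(A)|\le Cn^{-1/2}.\tag{S6}
$$
For $d=1$, each $A_t$ is an interval $(x,1]$ up to a null set, so (S6) proves the theorem.

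Let $d=2$. By symmetry it is enough to bound the contributions of the chains attached to $y\in\mathcal Y$. Step 1 bounds the fitted values, and Step 2 bounds the error on one line. Step 3 sums over lines uniformly in $t$, and Step 4 handles the second batch.

**Step 1: the fitted values.** Fix $y$ and $t$. Let $u(z)=\theta(z,z+y)-t$ for $0\le z\le1-y$. Set $u=-\infty$ to the left of this interval and $u=+\infty$ to its right. Define
$$
z^*=\sup\{z:u(z)\le0\},\qquad \omega(r)=\min\{-u(z^*-r),\,u(z^*+r)\},
$$
$$
\rho=\sup\{r>0:r\omega(r)\le\epsilon\}.
$$
These quantities are nonrandom, and $\omega$ is nonnegative and nondecreasing. Since $\epsilon\le1-y\le1$, we have $\epsilon/2\le\rho\le1$.

At level $j$ write $h=2^{-j}$, $\sigma=\sigma_j$, $i^*=\lfloor z^*/h\rfloor$ and $\kappa=\kappa_j=\rho/h$. Taking $r=2\rho$ and $r=\rho/2$ in the definition of $\rho$ shows that
$$
|u(z)|\ge\sigma/(2\kappa)\quad\text{whenever }|z-z^*|\ge2\rho,\tag{S7}
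$$
$$
|u|\le2\sigma/\kappa\quad\text{on at least one of }(z^*-\rho/2,\,z^*)\text{ and }(z^*,\,z^*+\rho/2).\tag{S8}
$$

Let $M=M_j(y,t)$ be the smallest number $M\ge1$ with the following property. For every $R\ge1$, and every union $A$ of $m$ consecutive squares of the chain whose indices are all within $R$ of $i^*$,
$$
|\tilde\theta(A)-\theta(A)|\le\sigma MR^{2/3}/m .
$$
This variable depends only on the pilot observations in that chain.

The variables $\xi_{gi}=\{\tilde F_g(Q_i)-F_g(Q_i)\}/(h\epsilon)$ are independent and centred. Their moments of each order are bounded, because $nh^2\ge1$. By the inequalities of Doob and Marcinkiewicz–Zygmund, their largest absolute sum over an interval of indices within $2^s$ of $i^*$ has $L_p$ norm at most $C_p2^{s/2}$. Hence (S1) gives, for every $p\ge2$,
$$
\|M\|_p\le1+C_p\sum_{s\ge0}2^{s/2-2s/3}\le C_p'.\tag{S9}
$$

For all integers $i$ and $m\ge1$, we claim that
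$$
u\{(i-m)h\}-\sigma M\frac{(|i-i^*|+m)^{2/3}}m\ \le\ v_i\ \le\ u\{(i+m)h\}+\sigma M\frac{(|i-i^*|+m)^{2/3}}m.\tag{S10}
$$
Because $y_j\le y<y_j+h$, the values of $\theta-t$ on $Q_i$ lie between $u\{(i-1)h\}$ and $u\{(i+1)h\}$. The upper bound in (S10) is trivial if $i<0$ or $i+m-1\ge I$. Otherwise take $i''=i+m-1$ in (2). Each resulting union $A$ contains $Q_i$, has some number $m'\ge m$ of squares, and satisfies $\theta(A)-t\le u\{(i+m)h\}$. Its estimation error is at most $\sigma M(|i-i^*|+m')^{2/3}/m'$, which decreases in $m'$. This proves the upper bound. The lower bound follows in the same way, taking $i'=i-m+1$.

**Step 2: one line.** We draw three consequences from (S10).

*(i) At every level, $|i_0-i^*|\le CM^3(1+\kappa)^3$.*

Let $m$ be the least integer exceeding both $2\kappa+1$ and $72M^3\kappa^3$. By (S7) and (S10),
$$
v_{i^*+2m}\ge\sigma\{(2\kappa)^{-1}-3^{2/3}Mm^{-1/3}\}>0,
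$$
and similarly $v_{i^*-2m}<0$. This proves (i). A nonempty $Z_j$ is an interval containing $i_0$ or $i_0-1$, so $|\hat\imath-i_0|\le4$ at level $\hat j$. The bound in (i) therefore holds for $\hat\imath$ as well.

*(ii) If $Z_j$ has fewer than seven elements, then $\kappa<(32M)^3$.*

Suppose that $\kappa\ge(32M)^3$, and take $m=\lfloor\kappa/8\rfloor$. At least $\kappa/4-1\ge7$ integers $i$ have both $(i-m)h$ and $(i+m)h$ in the interval given by (S8). They satisfy $|i-i^*|+m\le\kappa$. For each of them, (S10) gives
$$
|v_i|\le\sigma(2/\kappa+16M\kappa^{-1/3})\le\sigma .
$$

*(iii) At level $\hat j$, we have $1/\kappa\le CM^3$, and $|u|\le C\sigma M^3(1+\kappa)^2$ strictly between $z^*$ and $\hat z$.*

Suppose first that $Z_{\hat j}$ has at least seven elements. Apply (S10) with $m=1$ at $i=\hat\imath\pm3$, and use (i). This gives $|u|\le C\sigma M^3(1+\kappa)^2$ on $[\hat z-2h,\hat z+2h]$. By monotonicity, the same bound holds strictly between $z^*$ and $\hat z$. If $\kappa\le1$, one of the points $\hat z\pm2h$ is at distance at least $2\rho$ from $z^*$, so (S7) gives $1/\kappa\le CM^3$. If $\kappa>1$, this bound is trivial.

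In the remaining case, $\hat j=j_*$ and $\hat z\in[0,1-y]$. Then $\kappa\ge1/4$, and $|u|\le1\le2\sigma$ on $[0,1-y]$. This proves (iii).

Let $\bar M=\max(M_{\hat j},M_{\hat j-1})$, omitting the second term if $\hat j=0$. Apply (ii) at level $\hat j-1$, or use $\kappa_0\le1$ if $\hat j=0$. Together with (iii), this gives
$$
c\bar M^{-3}\le\kappa_{\hat j}\le C\bar M^3.\tag{S11}
$$
Let $\bar u$ be the supremum of $|u|$ strictly between $z^*$ and $\hat z$, or zero if these points coincide. By (i), (iii) and (S11),
$$
|\hat z-z^*|\le C2^{-\hat j}\bar M^{12}\le C\rho\bar M^{15},\qquad |\hat z-z^*|\,\bar u\le C\epsilon\bar M^{21}.
$$

To remove the random level, define
$$
q_j(y,t)=\min(\kappa_j,1/\kappa_j)^3,\qquad W(y,t)=\sum_{j=0}^{j_*}q_j(y,t)\,M_j(y,t)^{30}.
$$
The weights $q_j$ are nonrandom, and their sum is at most $C$. So $\|W\|_3\le C$ by (S9). By (S11), the weights at levels $\hat j$ and $\hat j-1$ are at least $c\bar M^{-9}$. Hence $\bar M^{21}\le CW$.

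Now consider the level-$j_*$ chain attached to $y$. On its $i$th square, $u(ih_*)\le\theta-t\le u\{(i+1)h_*\}$. This square can meet $\hat A_t\triangle A_t$ only if $[ih_*,(i+1)h_*]$ meets the closed segment between $z^*$ and $\hat z$. All but at most four such intervals lie in the interior of the segment, and on the corresponding squares $|\theta-t|\le\bar u$.

Recall that $H(t)-\nu_t(\hat A_t)=\int_{\hat A_t\triangle A_t}|\theta-t|\,dG$ and $h_*\le2\epsilon\le4\rho$. The chain therefore contributes at most
$$
Ch_*\epsilon W\ \text{ to }\ H(t)-\nu_t(\hat A_t),\qquad\text{and}\qquad Ch_*\rho W\ \text{ to }\ |\hat A_t\triangle A_t|.\tag{S12}
$$

**Step 3: all lines and thresholds.** For fixed $y$ and $0<r\le1$,
$$
\#\{t\in\mathcal T:\rho(y,t)>r\}\le Cr^{-2}.\tag{S13}
$$
To see this, regard $z^*$ as a function of $t\in\mathbb R$. It is nondecreasing, with total increase at most one. If $\rho(y,t)>r$, then $\omega(r)\le\epsilon/r$, so $z^*$ increases by at least $r$ over $[t-2\epsilon/r,\,t+2\epsilon/r]$. A real number lies in at most $C/r$ of these intervals as $t$ ranges over $\mathcal T$. This proves (S13).

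Integrating (S13) against $3r^2\,dr$ over $(0,1)$ and over $(0,2^{-j})$ yields
$$
\sum_{t\in\mathcal T}\rho(y,t)^3\le C,\qquad \sum_{t\in\mathcal T}q_j(y,t)\le\sum_{t\in\mathcal T}\min\{2^j\rho(y,t),1\}^3\le C2^{2j}.\tag{S14}
$$

Let
$$
X_j(t)=h_*\sum_{y\in\mathcal Y}q_j(y,t)\big[M_j(y,t)^{30}-E\{M_j(y,t)^{30}\}\big].
$$
Group the values of $y$ according to their level-$j$ chain. Distinct chains are disjoint, so the group sums are independent and centred. Each group has total weight $\pi=h_*\sum q_j\le2^{-j}$, and its sum has $L_6$ norm at most $C\pi$ by (S9). The group weights add up to at most one. The inequalities of Marcinkiewicz–Zygmund and Minkowski give
$$
E\{X_j(t)^6\}\le C\Big(\sum_{\rm groups}\pi^2\Big)^3\le C2^{-3j}\,h_*\sum_yq_j(y,t).
$$
By (S14), $\sum_tE\{X_j(t)^6\}\le C2^{-j}$. Consequently,
$$
E\max_{t\in\mathcal T}\,h_*\sum_yW(y,t)\le C+\sum_jE\max_{t\in\mathcal T}|X_j(t)|\le C+C\sum_j2^{-j/6}\le C.
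$$
With (S12), this proves the second assertion of the theorem:
$$
E\max_{t\in\mathcal T}\{H(t)-\nu_t(\hat A_t)\}\le Cn^{-1/2}.\tag{S15}
$$

**Step 4: the second batch.** Let $\mu_t=|\hat A_t\triangle A_t|$. Jensen's inequality, (S12), (S14) and $\|W\|_3\le C$ give $\sum_tE\mu_t^3\le C$. Put
$$
\Delta_t=(\hat\nu_t-\nu_t)(\hat A_t)-(\hat\nu_t-\nu_t)(A_t).
$$
Given the pilot batch, $N\Delta_t$ is a linear combination, with coefficients in $[-1,1]$, of four centred Poisson variables. Their variances are at most $BN\mu_t$. Hence
$$
\sum_{t\in\mathcal T}E\Delta_t^6\le Cn^{-6}\sum_{t\in\mathcal T}E(1+n\mu_t)^3\le Cn^{-3},
$$
and so $E\max_t|\Delta_t|\le Cn^{-1/2}$. Before truncation,
$$
\hat H(t)-H(t)=\Delta_t+(\hat\nu_t-\nu_t)(A_t)-\{H(t)-\nu_t(\hat A_t)\}.
$$
The sets $A_t$ are nested and nonrandom, so (S6) and (S15) complete the proof. ∎

## S4 Proof of Theorem 2

**Part (a).** The function $H$ is 2-Lipschitz. The expression minimized in (4) is therefore Lipschitz in $t\in[0,1-\delta]$, uniformly in $s$. Each of the three losses is thus at most $C\max_{\mathcal T}|\hat H-H|+Cn^{-1/2}$, and Theorem 1 applies.

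**Part (b).** Let $\gamma=1-1/B$, and let $\eta:[0,1]^d\to[-1,1]$ be coordinatewise nondecreasing with integral zero. If $n=n_1$, take $(f_0,f_1)=(1,1+\gamma\eta)$. Otherwise take $(f_0,f_1)=(1-\gamma\eta,1)$. The pair belongs to $\mathcal P_d(B)$, and only a sample of size $n$ depends on $\eta$.

Since $AUC=\frac12\iint\max\{f_1(x)f_0(x'),\,f_1(x')f_0(x)\}\,dx\,dx'$, in both cases
$$
J=\frac\gamma2\int|\eta|,\qquad AUC=\frac12+\frac\gamma4\iint|\eta(x)-\eta(x')|\,dx\,dx'.\tag{S16}
$$
Also $J=\max_s\{ROC(s)-s\}$, so a lower bound for $J$ implies one for the curve.

For $d\le2$, compare $\eta=0$ with $\eta(x)=n^{-1/2}\operatorname{sign}(x_1-1/2)$. Both functionals differ by at least $cn^{-1/2}$. The $\chi^2$ divergence between the laws of the data is at most $e-1$, so their total variation distance is below $2/3$. Le Cam's two-point argument gives the bound.

For $d\ge3$ we use the moment matching method of Lepski et al. (1999), in three steps. The construction in Step 1 is valid for every $d\ge2$.

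**Step 1: a family of monotone functions.** Divide the cube into four parts according to the first two coordinates. Put

- $\eta=-1$ where $x_1<1/2$ and $x_2<1/2$;
- $\eta=1$ where $x_1\ge1/2$ and $x_2\ge1/2$;
- $\eta=0$ where $x_1<1/2\le x_2$.

Cut the remaining part into $m^d$ congruent boxes, with $m$ odd, indexed by $i\in\{0,\dots,m-1\}^d$. Each has volume $V=1/(4m^d)$. Put $\eta=1$ on boxes with $\sum_si_s>d(m-1)/2$, and $\eta=-1$ on boxes with $\sum_si_s<d(m-1)/2$.

The middle layer $\sum_si_s=d(m-1)/2$ is a largest layer, so it contains between $m^{d-1}/d$ and $m^{d-1}$ boxes. Arrange them in $D$ pairs, putting $\eta=0$ on a leftover box if there is one. On the two boxes of pair $p$, put $\eta=\eta_p$ and $\eta=-\eta_p$, where $\eta_p\in[-1,1]$ is arbitrary.

Points of different middle boxes are incomparable. So are points of the third and fourth parts. Hence $\eta$ is monotone, and by symmetry its integral is zero.

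Outside the middle layer, the values $1$ and $-1$ occupy equal volumes, and the value $0$ occupies volume $1/4$. The layer has volume at most $1/m$. Since $|x-1|+|x+1|=2$ on $[-1,1]$, (S16) gives
$$
J=\alpha_m+\gamma V\sum_p|\eta_p|,\qquad AUC=\alpha_m'+\frac{\gamma V}4\sum_p|\eta_p|+O(m^{-2}),\tag{S17}
$$
uniformly in the $\eta_p$. Here $\alpha_m$ and $\alpha_m'$ do not depend on the $\eta_p$.

**Step 2: two priors that cannot be distinguished.** For every $K\ge1$ there are probability measures $\pi_0$ and $\pi_1$ on $[-1,1]$ with the same first $K$ moments and
$$
\int|x|\,d\pi_1-\int|x|\,d\pi_0\ge c/K.
$$
This follows by duality from Bernstein's lower bound for the polynomial approximation of $|x|$; see Cai and Low (2011, Lemma 1).

Let $m$ be the least odd integer with $m^d\ge n/\log n$, and let $K=\lceil8\log n\rceil$. Under the first prior, draw the $\eta_p$ independently from $\pi_0$. Under the second, draw them from $\pi_1$.

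Whatever the $\eta_p$, the number of observations from the informative sample in pair $p$ is binomial with mean $2nV\le(\log n)/2$. It exceeds $K$ with probability at most $(e/16)^K\le n^{-8}$. The likelihood factorizes over the pairs, and the factor for pair $p$ is a polynomial in $\eta_p$ whose degree is this count. The two mixture densities are therefore equal wherever all the counts are at most $K$. Their total variation distance is at most $Dn^{-8}$, which tends to zero.

**Step 3: separation.** Under either prior, $V\sum_p|\eta_p|$ has standard deviation at most $V\sqrt D$. Its two prior means differ by at least
$$
\frac{cVD}K\ge\frac{c}{m\log n}\ge cr_n .
$$
Both $V\sqrt D$ and $m^{-2}$ are $o(r_n)$. By (S17), each of $J$ and $AUC$ lies within $o_p(r_n)$ of a nonrandom value under each prior, and the two values are at least $cr_n$ apart.

Comparing an estimator with the midpoint of these values gives a test between the two mixtures. By Step 2, its error probabilities sum to at least $1-o(1)$. Under one of the priors, the estimator therefore errs by at least $cr_n/3$ with probability at least $1/2-o(1)$. This proves (b). ∎

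## S5 Proofs of Corollary 1 and Proposition 2

**Corollary 1.** For $d=1$ the estimator already depends only on ranks. For $d\ge2$, consider the estimator built for sample size $\lfloor n/2\rfloor$ and bound $B'=(2B)^dB$. It uses the observations only through their membership in cubes of a nonrandom level $j'$, where $2^{j'}\le\sqrt n$ for large $n$.

Reserve $\lfloor n/2\rfloor$ healthy observations, and cut each axis at their sample quantiles of orders $i2^{-j'}$, $0<i<2^{j'}$. By the binomial Chernoff bound, with probability $1-O(n^{-1})$ every resulting interval has marginal $F_0$-probability within a factor 2 of $2^{-j'}$. On the untransformed scale, its length is then within a factor $2B$ of $2^{-j'}$.

Condition on the reserved observations and on this event. On each untransformed axis, apply the increasing piecewise linear map of $[0,1]$ that sends the cut points to the points $i2^{-j'}$. The resulting pair of densities belongs to $\mathcal P_d(B')$ and has the same ROC curve. These maps are unknown, but the level-$j'$ cube containing each remaining observation is determined by ranks. The estimator can therefore be computed, and Theorem 2(a) applies. The exceptional event adds $O(n^{-1})$ to the risk. ∎

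**Proposition 2(a).** Use the family in Step 1 of Section S4, with $m$ the least odd integer such that $m^d\ge n$. Let the $\eta_p$ be independent random signs. With probability at least $1/2$, pair $p$ contains no observation from the informative sample. In that case $\eta_p$ is still a fair sign given the data, so the pair's conditional expected contribution to
$$
J-\{F_1(\hat A)-F_0(\hat A)\}=\gamma\int_{\hat A\triangle\{\eta>0\}}|\eta|
$$
is $\gamma V$. The Bayes risk is thus at least $\gamma VD/2\ge c/m\ge cn^{-1/d}$.

**Proposition 2(b).** For $d\ge3$, cut the whole unit cube into $m^d$ cubes, with the same $m$. Let $U$ consist of all cubes above the middle layer, together with the middle cubes that contain exactly one diseased and no healthy observation. This is an upper set. The cubes above the layer contribute mean zero to $\mathbb F_1(U)-\mathbb F_0(U)$, and each middle cube contributes mean at least $c/n$. Hence $E\hat J_{\rm ML}\ge cm^{d-1}/n\ge cn^{-1/d}$.

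For $d=2$, match as many diseased points as possible to distinct healthy points lying coordinatewise above them. By the deficiency form of Hall's theorem, exactly $n\hat J_{\rm ML}$ diseased points remain unmatched. For $n$ independent uniform points of each type, the expected number of unmatched points has order $n^{1/2}(\log n)^{3/4}$ (Shor, 1986, for the lower bound; Leighton and Shor, 1989, for the upper bound). ∎
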